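# How closely can a budgeted uncertainty set approximate an ellipsoid?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas, Pachamanova and Sim describe the uncertainty in an $m\times n$ linear program by a norm and an invertible matrix $M$. A budgeted set then gives a linear robust counterpart, with a probabilistic guarantee when the mean and covariance are known. For their choice of $M$, the protection can exceed what the guarantee requires by a factor of order $n^{1/4}$. We determine how far the choice of $M$ and of the budget can reduce this factor. For large $m$ and every $n$ we attain $1+O((\log^2m/m)^{5/7})$, whereas Dvoretzky's theorem gives $1+O(m^{-1/2})$. The exponent $5/7$ is optimal: when $n$ is sufficiently large in terms of $m$, every choice has a factor of at least $1+m^{-5/7-o(1)}$.

*Keywords:* Robust optimization; Budgeted uncertainty; $D$-norm; Almost Euclidean subspaces; Lower bounds

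## 1. Introduction

Ellipsoids [2] and budgeted sets [5] are two standard models of uncertainty in linear programming. Bertsimas, Pachamanova and Sim [4] treat both by letting the matrix $\tilde A\in\mathbb R^{m\times n}$ in the constraints $\tilde Ax\le b$ range over

$$\{\tilde A:\ \|M(\operatorname{vec}\tilde A-\operatorname{vec}\check A)\|\le\Delta\},$$

where $M$ is invertible of order $N=mn$. The budgeted set with budget $p\in[1,N]$ corresponds to the norm $\max(\|y\|_\infty,\|y\|_1/p)$. Its dual is the $D$-norm

$$|||y|||_p=\min_{r\ge0}\Big\{pr+\sum_k(|y_k|-r)_+\Big\},\tag{1}$$

and the robust constraints are

$$\check a_i^\top x+\Delta\,|||M^{-\top}x_i|||_p\le b_i,\qquad i=1,\dots,m.\tag{2}$$

Here $x_i\in\mathbb R^N$ contains $x$ in block $i$ and zeros elsewhere.

If only the mean and the covariance $\Sigma$ are known, the protection needed in a row is a Euclidean norm. The guarantees in [4] therefore take $M=\Sigma^{-1/2}$ and compare the two norms. Already for $\Sigma=I$ this loses a factor of order at least $n^{1/4}$, whatever the budget. Gotoh and Uryasev [13] extend the comparison to other norms.

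However, row $i$ of (2) involves only an $n$-dimensional subspace of $\mathbb R^N$, and $M$ can move that subspace. Let $\varepsilon(m,n)$ be the infimum of the numbers $\varepsilon$ for which some $F\in\mathbb R^{N\times n}$ and $p\in[1,N]$ satisfy

$$|x|\le|||Fx|||_p\le(1+\varepsilon)|x|\qquad\text{for all }x\in\mathbb R^n.\tag{3}$$

As we shall see, $1+\varepsilon(m,n)$ is exactly the best factor that (2) can approach.

The best earlier estimate that we know of, uniformly in $n$, is $\varepsilon(m,n)=O(m^{-1/2})$. It follows with $p=N$ from the work of Figiel, Lindenstrauss and Milman [8] and Gordon [11] on Dvoretzky's theorem. Gordon, Litvak, Schütt and Werner [12] study the norms $|||Fx|||_p$ for intermediate budgets. Fresen's bounds [10] for Gaussian embeddings into Lorentz spaces again give the exponent $1/2$ for the $D$-norm. Polyhedral sets outside this family can be far more accurate [3].

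We show that the correct exponent for budgeted sets is $5/7$. Our matrix $F$ uses $Rn$ random directions and repeats each about $L$ times, with different lengths. Up to logarithms, it has two errors, $1/R$ and $R^{-1/2}L^{-5/4}$. Balancing them subject to $RL\approx m$ gives $m^{-5/7}$. Most of the paper is devoted to proving that, for large $n$, no matrix and no budget avoid this trade-off.

The budget constraint is essential to the construction. For $p=N$ the row uncertainty set is a zonotope, and Bourgain, Lindenstrauss and Milman [6] show that (3) then forces $N\ge c(n)\varepsilon^{-2(n-1)/(n+2)}$. Hence, for each fixed $n\ge9$, our sets improve on every linear image of the $N$-dimensional box by a power of $m$.

Section 2 contains the construction, and Section 3 the lower bound. Section 4 translates both into statements about constraint violation.

**Notation.** We write $|x|$ for the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For tensors and random variables, $\|\cdot\|$ is the Euclidean and the $L_2$ norm, respectively. The symbols $g$ and $G,G_0,G_1,\dots$ denote independent standard Gaussian scalars and vectors, and $\varphi$ is the density of $g$. Standard facts on nets and concentration can be found in [17]. We also use the Gaussian Poincaré inequality $\operatorname{Var}f(G)\le\mathbb E|\nabla f(G)|^2$.

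## 2. Budgeted sets close to a ball

The construction rests on the identity $2|y|=\inf_{r>0}\{r+\sum_iy_i^2/r\}$, which has the same shape as (1). Approximating the squares separately is the idea behind the conic formulation of Vielma et al. [18]. In (1), however, every term must have the same intercept. The next proposition meets this requirement.

**Proposition 1.** *Let $L,B$ be positive integers, $t_l=\sqrt{l/L}$ for $0\le l\le LB^2$, and $c_l=2/(t_l+t_{l-1})$. Let $d(t)$ be the distance from $|t|$ to $\{t_l\}$. Then*

$$\frac1L\sum_{l=1}^{LB^2}(c_l|t|-1)_+=t^2-d(t)^2,\qquad d(t)^2=e(t)+(|t|-B)_+^2,$$

*where $e$ is $1$-Lipschitz and $0\le e(t)\le\min\{L^{-1},(Lt)^{-2}\}$.*

**Proof.** We have $c_l=2L(t_l-t_{l-1})$, and these numbers decrease. The left side is therefore the largest of the partial sums

$$\frac1L\sum_{l\le k}(c_l|t|-1)=2t_k|t|-t_k^2=t^2-(|t|-t_k)^2.$$

Set $e(t)=d(t)^2$ for $|t|\le B$ and $e(t)=0$ otherwise. If $t_{l-1}\le|t|\le t_l$, then $d(t)\le1/(2Lt_l)$. This gives the properties of $e$. $\square$

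**Theorem 1.** *There are absolute constants $C,m_0$ such that, for all $m\ge m_0$ and $n\ge1$,*

$$\varepsilon(m,n)\le C\Big(\frac{\log^2m}{m}\Big)^{5/7}.$$

*The budget can be taken of order $mn/\log m$.*

**Proof.** All implied constants in this proof are absolute. Set

$$B=\lceil10\sqrt{\log m}\rceil,\quad L=\lfloor(m/\log^2m)^{2/7}\rfloor,\quad R=\lfloor m/(LB^2)\rfloor,\quad N_0=Rn.$$

Then $\zeta=(\log m)/R=O(L^{-5/2})$. Let $\Gamma$ be an $N_0\times n$ standard Gaussian matrix. With probability at least $0.9$, its singular values lie within $\sqrt{N_0}(1\pm4R^{-1/2})$.

Proposition 1 gives $\int e=O(L^{-3/2})$ and $\int e^2=O(L^{-5/2})$. For $s\in[1/4,4]$, the function $\mu(s)=\mathbb Ee(sg)$ and its derivative are therefore $O(L^{-3/2})$, and $\mathbb Ee(sg)^2=O(L^{-5/2})$. Also, $\mathbb E(s|g|-B)_+^2=O(m^{-3})$.

Take a $(1/m)$-net of $\{z:1/4\le|z|\le4\}$ with at most $(9m)^n$ points. Bernstein's inequality, Gaussian concentration and a union bound show that, with probability at least $0.9$, every point of the net satisfies

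$$\Big|\frac1{N_0}\sum_ie((\Gamma z)_i)-\mu(|z|)\Big|=O\big(\sqrt{\zeta L^{-5/2}}+\zeta/L\big),$$

$$\Big(\frac1{N_0}\sum_i(|(\Gamma z)_i|-B)_+^2\Big)^{1/2}=O(\sqrt\zeta).$$

Fix $\Gamma$ for which both events occur. The two left sides are $O(1)$-Lipschitz in $z$. Consequently,

$$\frac1{N_0}\sum_id((\Gamma z)_i)^2=\mu(|z|)+O(L^{-5/2})\qquad(1/4\le|z|\le4).\tag{4}$$

Let $U=\Gamma(\Gamma^\top\Gamma/N_0)^{-1/2}$, so that $|Ux|^2=N_0|x|^2$. Form $F$ by stacking the matrices $c_lU$, $1\le l\le LB^2$, and adding zero rows. Set $p=N_0L$.

If $|x|=1$ and $r\in[1/2,2]$, then $Ux/r=\Gamma z$ with $|z|=(1+O(R^{-1/2}))/r$. Proposition 1 and (4) give

$$r+\frac1p\sum_k(|(Fx)_k|-r)_+=r+\frac1r-r\mu(1/r)+O(L^{-5/2}).$$

The left side is convex in $r$. It is close to $2$ at $r=1$ and close to $5/2$ at $r=1/2$ and $r=2$. Its minimum over $r\ge0$ is thus attained in $[1/2,2]$. Hence $|||Fx|||_p/p$ is within $O(L^{-5/2})$ of a number that is close to $2$ and independent of $x$. Rescaling $F$ completes the proof. $\square$

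## 3. A matching lower bound

**Theorem 2.** *For every $\kappa>0$ there is $m_0$ with the following property. For each $m\ge m_0$ there is $n_0$ such that*

$$\varepsilon(m,n)\ge m^{-5/7-\kappa}\qquad\text{for all }n\ge n_0.$$

Some restriction on $n$ is necessary, since $\varepsilon(m,1)=0$. We do not estimate $n_0$.

The proof replaces the norm by a sum of hinge functions and tests this sum on two random vectors. The first test shows that clusters of correlated hinges are light. The second shows that the hinges in a typical cluster add up to nearly a quadratic function. We then prove that a light cluster cannot be so nearly quadratic.

Assume $\kappa\le1/4$ and put $\varepsilon=m^{-5/7-\kappa}\ge1/m$. Choose $\delta\le10^{-3}$ small in terms of $\kappa$, and then fix $m$ large in terms of $\delta$. Suppose that (3) can be satisfied for infinitely many $n$. We use the following conventions.

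- The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ along this sequence. They may depend on $m$, but are uniform in all indices.
- The constants $c,C>0$ depend only on $\delta$.
- The relation $a\lesssim b$ means $a\le m^{C_0\delta}b$ for an absolute constant $C_0$.

Finally, set

$$B=10\sqrt{\log m},\qquad K=m^{4\delta},\qquad\alpha=K^3\varepsilon.$$

### 3.1. Normalization

Call a random vector $X$ *admissible* if $(X^\top HX-\operatorname{tr}H)/n\to0$ in probability for every deterministic sequence of symmetric matrices with $\|H\|\le1$. Write

$$\psi_\beta(t)=\mathbb E(\sqrt t\,|g|-\beta)_+,\qquad\text{so that}\quad\psi_\beta'(t)=t^{-1/2}\varphi(\beta/\sqrt t).$$

The change of coordinates below follows the extremal arguments of Lewis [14] and of Figiel and Tomczak-Jaegermann [9].

**Lemma 1.** *There are at most $N$ unit vectors $v_k$, and numbers $\lambda_k>0$, $\beta_k\ge0$ and $q\in[0,m]$, such that, with $w_k=2\lambda_k\varphi(\beta_k)$,*

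$$\lambda_k\beta_k=q\ \text{ for all }k,\qquad\sum_kw_kv_kv_k^\top=I.\tag{5}$$

*Moreover, the function $\Phi(x)=\sum_k\lambda_k(|v_k^\top x|-\beta_k)_+$ satisfies*

$$\mathbb E\Phi(X)\ge\mathbb E\Phi(G)-(\varepsilon+o(1))n\quad\text{for every admissible }X.\tag{6}$$

**Proof.** Let $f_k$ be the nonzero rows of $F$, and let $\bar p=\lceil p\rceil$. The norm $|||Fx|||_{\bar p}$ lies between $|x|$ and $4|x|$. It is a maximum of $2^{\bar p}\binom N{\bar p}$ linear forms, so

$$\sqrt n/2\le\mathbb E|G|\le4\sqrt{2\bar p\log(2eN/\bar p)}.$$

This forces $p\ge n/m$. In turn, $\|Fx\|_1\le(N/p)|||Fx|||_p\le2m^2|x|$.

Define $f(x,r)=pr+\sum_k(|f_k^\top x|-r)_+$ and $Z(T,r)=\mathbb Ef(TG,r)$. The function $f$ is $O(1)$-Lipschitz in $x$ and $O(n)$-Lipschitz in $r$. For $|x|\le2\sqrt n$, its minimizers in $r$ lie in $[0,4m/\sqrt n]$.

Place $\lceil n^{1/4}\rceil$ equally spaced points in this interval. By the Poincaré and Chebyshev inequalities, some $x$ with $|x|\le\sqrt n+n^{1/4}$ has $|f(x,r)-Z(I,r)|\le n^{1/4}$ at all these points. Thus (3) gives $\min_rZ(I,r)\le(1+\varepsilon+o(1))\sqrt n$.

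Minimize $Z(T,r)$ over $r\ge0$ and positive definite $T$ with $\det T=1$. Since $Z(T,r)\ge\max\{pr,c\|T\|_F\}$, a minimizer $(T,r)$ exists and has $\operatorname{tr}T^2=O(n)$. Denote the minimum by $Z$, and set

$$v_k=\frac{Tf_k}{|Tf_k|},\qquad\beta_k=\frac r{|Tf_k|},\qquad\lambda_k=\frac{n|Tf_k|}Z,\qquad q=\frac{nr}Z\le\frac np\le m.$$

Replace the covariance of $G$ by $\exp(tS)$, where $S$ is symmetric with trace zero, and differentiate at $t=0$. This shows that $\sum_kw_kv_kv_k^\top$ is a multiple of $I$. Optimality in $r$ gives $r\big(p-\sum_k\mathbb P(|g|>\beta_k)\big)=0$. Hence $Z=\sum_k2|Tf_k|\varphi(\beta_k)$, that is, $\sum_kw_k=n$. This proves (5).

We now have $pq+\mathbb E\Phi(G)=n$, while (1) and (3) give $pq+\Phi(x)\ge(n/Z)|Tx|$. It remains to show that $\mathbb E|TX|\ge(1-o(1))\sqrt n$. Let $H$ be obtained by truncating the eigenvalues of $T^2$ at a fixed level $t$. Then $|TX|^2\ge X^\top HX$ and

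$$\operatorname{tr}H/n\ge(\det H)^{1/n}\ge\exp\big(-\operatorname{tr}T^2/(nt)\big).$$

Apply admissibility, and then let $t\to\infty$. $\square$

We call an index $k$ a *hinge*, with direction $v_k$, breakpoint $\beta_k$ and weight $w_k$. The weights are at most $1$ and sum to $n$. The relation $\lambda_k\beta_k=q$ is the feature of the $D$-norm that produces the exponent $5/7$: a hinge with a small breakpoint must be heavy.

### 3.2. Clusters are light

Put $\Lambda=1+mq\le2m^2$. Separating the cases $\beta_k\le1$ and $\beta_k>1$ gives $\lambda_k\le3w_k+q$, so $\sum_k\lambda_k\le3\Lambda n$. The numbers $\nu_k=w_k+\lambda_k/\Lambda$ therefore have sum $\nu\in[n,4n]$.

Let $\Pi$ be the projection onto the eigenspaces of $\sum_k\nu_kv_kv_k^\top$ with eigenvalue at most $K$. Its kernel has dimension at most $4n/K$. Set $u_k=\Pi v_k$ and $\rho_{kl}=u_k^\top v_l=u_k^\top u_l$. Then

$$S:=\sum_k\nu_ku_ku_k^\top\preceq KI,\qquad\sum_l\nu_l\rho_{kl}^2\le K,\qquad\sum_lw_l\rho_{kl}^2\le1.\tag{7}$$

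Since $\sum_{k,l}\nu_k\nu_l\rho_{kl}^2=O(n)$, there is an integer $i\in[1,\sqrt{\log n}]$ such that $\eta=(\log n)^{-i}$ and $\eta'=\eta/\log n$ satisfy

$$\sum_{k,l:\ \eta'<|\rho_{kl}|\le\eta}\nu_k\nu_l\rho_{kl}^2=o(n).\tag{8}$$

Call a pair $(k,l)$ *strong* if $|\rho_{kl}|>\eta$, *weak* if $|\rho_{kl}|\le\eta'$, and *intermediate* otherwise. The mass of the cluster around $k$ is

$$\alpha_k=\sum_{l:\ (k,l)\text{ strong}}\nu_l\rho_{kl}^2.$$

A hinge is *good* if $\alpha_k\le\alpha$, $|u_k|^2\ge1/2$ and $\beta_k\le B$.

**Lemma 2.** *The hinges that are not good have total weight at most $10n/K$.*

**Proof.** Draw $d=\lceil n\eta\eta'\rceil$ independent hinges $k_1,\dots,k_d$ with probabilities $\nu_k/\nu$, and note that $d\to\infty$. Put

$$\hat S=\frac\nu d\sum_iu_{k_i}u_{k_i}^\top,\qquad\theta=\frac1{4KB^2},\qquad X=\big(I+\theta(\hat S-S)\big)^{1/2}G.$$

We have $\mathbb E\hat S=S$ and $\mathbb E\|\hat S\|_F^2=O(n+n^2/d)$. Also, $\operatorname{Var}\operatorname{tr}(H\hat S)=O(n^2/d)$ when $\|H\|\le1$. Thus $X$ is admissible.

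Write the conditional variance of $v_l^\top X$ as $e_l^0+e_l^1+e_l^2$. Here $e_l^1$ and $e_l^2$ are the contributions to $\theta v_l^\top\hat Sv_l$ of the intermediate and the strong pairs. By (7), $e_l^0\ge1/2$ and

$$\mathbb Ee_l^0\le1-\theta\alpha_l,\qquad\operatorname{Var}e_l^0=O(n\eta'^2/d)=o(1).$$

Subadditivity of the square root gives

$$\mathbb E\sqrt{e_l^2}\le\sqrt{\theta d/\nu}\sum_{k:\ (k,l)\text{ strong}}\nu_k|\rho_{kl}|=O\big(\sqrt{d/n}/\eta\big)=o(1).$$

By (8) and the Cauchy–Schwarz inequality, $\sum_l\lambda_l\mathbb E\sqrt{e_l^1}=o(n)$.

The function $\psi_\beta$ is increasing, is $1$-Lipschitz on $[1/2,\infty)$, and satisfies $\psi_\beta(t+t')\le\psi_\beta(t)+\sqrt{t'}$. If $\beta\le B$, its derivative on $[1-\theta K,1]$ is at least $c\varphi(\beta)$. Therefore

$$\mathbb E\Phi(X)\le\sum_l\lambda_l\psi_{\beta_l}(1-\theta\alpha_l)+o(n)\le\mathbb E\Phi(G)-c\theta\sum_{\beta_l\le B}w_l\alpha_l+o(n).$$

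Now (6) yields $\sum_{\beta_l\le B}w_l\alpha_l\le CKB^2\varepsilon n$. The hinges with $\beta_l\le B$ and $\alpha_l>\alpha$ thus weigh at most $n/K$. Those with $\beta_l>B$ weigh at most $6\varphi(B)\Lambda n\le n/K$. Those with $|u_l|^2<1/2$ weigh at most $2\operatorname{tr}(I-\Pi)\le8n/K$. $\square$

### 3.3. Clusters are nearly quadratic

Let $h_j$ be the Hermite polynomials that are orthonormal for $\varphi$. Define

$$T_{k,j}=\sum_{l:\ \beta_l\le B}w_l\rho_{kl}^3h_j(\beta_l)\,v_l^{\otimes(j-1)},\qquad V_k=\sum_{\substack{2\le j\le m\\ j\text{ even}}}j^{-2}\|T_{k,j}\|^2.$$

The number $V_k$ measures the terms of degree at least four in the cluster around $k$. To bound it, we perturb a Gaussian vector by noise whose covariance depends on the derivatives of $\Phi$. This is in the spirit of Subag's Hessian descent [15].

**Lemma 3.** *There is a set of good hinges, called regular, that all satisfy $V_k\lesssim\Lambda\varepsilon^3$ and whose complement has weight at most $11n/K$.*

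**Proof.** Fix $\sigma\in[1/m,1/4]$ and put $a=\sqrt{1-3\sigma^2}$. Let

$$\Psi_l(y,t)=\mathbb E(|y+\sigma\sqrt t\,g|-\beta_l)_+,\qquad t_k=\sum_{l:\ \beta_l\le B}\lambda_l\rho_{kl}^3\,\partial_y^3\Psi_l(av_l^\top G_0,3).$$

The function $\partial_y^2\Psi_l$ is the sum of two normal densities with means $\pm\beta_l$ and variance $\sigma^2t$. By Mehler's formula,

$$\lambda_l\,\partial_y^2\Psi_l(ay,3)=w_l\sum_{j\text{ even}}a^jh_j(\beta_l)h_j(y).$$

Differentiate, using $h_j'=\sqrt j\,h_{j-1}$. Since $\mathbb Eh_i(v^\top G)h_j(\bar v^\top G)=\mathbf 1_{i=j}(v^\top\bar v)^j$ for unit vectors $v,\bar v$, we obtain

$$\|t_k\|^2=\sum_{j\ge2\text{ even}}j\,a^{2j-2}\|T_{k,j}\|^2.\tag{9}$$

Let $\mathcal K$ be the set of good hinges with $\sigma^6\|t_k\|^2\ge K^3\alpha^3\Lambda$, and let $W$ be its weight. We claim that $W\le2n/K^3$.

The claim implies the lemma. Indeed, remove $\mathcal K$ from the good hinges for each dyadic $\sigma\in[1/m,1/4]$. This costs weight at most $n/K$. For each remaining hinge, (9) bounds the part of $V_k$ with $\sigma^{-2}/8\le j\le\sigma^{-2}$ by $CK^3\alpha^3\Lambda$. Summing over $\sigma$ gives $V_k\lesssim\Lambda\varepsilon^3$.

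*Step 1: a second moment bound.* In the rest of the proof, $k$ and $k'$ range over $\mathcal K$. Put $\tau_k=t_k/\|t_k\|$. These variables are odd in $G_0$, have variance one, and are uniformly $O(1)$.

For $\beta_l\le B$ we have $\lambda_l=O(w_l)$. The derivative of $\tau_k$ in a direction $z$ is therefore $O(\sum_lw_l\rho_{kl}^2|v_l^\top z|)$. By Cauchy–Schwarz, (5) and (7),

$$\sum_kw_k(\partial_z\tau_k)^2=O(|z|^2).\tag{10}$$

The Poincaré inequality gives $\mathbb E(\sum_kw_kx_k\tau_k)^2=O(\sum_kw_kx_k^2)$ for all real $x_k$. By duality, $\sum_{k'}w_{k'}(\mathbb E\tau_k\tau_{k'})^2=O(1)$. Treating the strong pairs separately, we find

$$\sum_{k'}w_{k'}|\mathbb E\tau_k\tau_{k'}|\,\rho_{kk'}^2\le\alpha+O(\eta)\le2\alpha.$$

Expanding the square now yields

$$\mathbb E\Big|\sum_kw_kx_k\tau_k(u_k^\top G_1)u_k\Big|^2\le2\alpha\sum_kw_kx_k^2.\tag{11}$$

*Step 2: the test vector.* Put $\theta=(4\alpha\Lambda)^{-1/2}$ and

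$$Y=-\theta\sum_kw_k\tau_k(u_k^\top G_1)u_ku_k^\top.$$

Then $\mathbb EY=0$, and (11) gives $\mathbb EY^2\preceq I/2$. Define

$$X=aG_0+\sigma G_1+\sigma(I+Y)G_2+\sigma(I-\mathbb EY^2)^{1/2}G_3,$$

so that $\mathbb EXX^\top=I$.

Let $\xi=1+\max_k|u_k^\top G_1|$, for which $\mathbb E\xi^4=O(\log^2n)$. We have $\|Y\|=O(\xi)$. By (7), $\|\sum_kw_kx_ku_ku_k^\top\|_F^2\le\sum_kw_kx_k^2$. Together with (10), this shows that the derivative of $Y$ in any unit direction has Frobenius norm $O(\xi)$.

For $\|H\|\le1$, the Poincaré inequality then gives $\operatorname{Var}\operatorname{tr}(H(2Y+Y^2))=O(n\log^2n)$. Given $G_0,G_1$, the vector $X$ is Gaussian, with mean $aG_0+\sigma G_1$ and a covariance of norm $O(\xi^2)$. Hence $\operatorname{Var}(X^\top HX)=O(n\log^2n)$, and $X$ is admissible.

*Step 3: expansion.* The conditional variance of $v_l^\top X$ is $\sigma^2(2+e_l+e_l')\ge\sigma^2/2$, where

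$$e_l=2v_l^\top Yv_l,\qquad e_l'=|Yv_l|^2-\mathbb E|Yv_l|^2.$$

We have $\partial_t\Psi_l=(\sigma^2/2)\partial_y^2\Psi_l$. For $t\ge1/2$, both $|\partial_t\Psi_l|$ and $|\partial_t^2\Psi_l|$ are at most $C$. The Taylor remainder for an increment $e$ in $t$ is thus at most $C\min\{e^2,|e|\}$. With $y_l=v_l^\top(aG_0+\sigma G_1)$, it follows that

$$\mathbb E\Phi(X)\le\mathbb E\Phi(G)+\sigma^2\sum_l\lambda_l\mathbb E\big[v_l^\top Yv_l\,\partial_y^2\Psi_l(y_l,2)\big]+C\sum_l\lambda_l\mathbb E(e_l^2+|e_l'|).\tag{12}$$

Gaussian integration by parts in $G_1$ turns the middle term into $-\theta\sigma^3\sum_kw_k\mathbb E[\tau_k(t_k+\bar t_k)]$. Here $\bar t_k$ is defined like $t_k$, but using the hinges with $\beta_l>B$.

For such hinges, splitting at $|g|=B/2$ gives $\|\partial_y^3\Psi_l(ag,3)\|\le C\sigma^{-2}m^{-6}$. By (7), $\|\bar t_k\|\le C\sigma^{-2}\Lambda Km^{-6}\le\|t_k\|/2$. The middle term of (12) is therefore at most $-K^{3/2}\alpha W/4$.

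*Step 4: the remainder.* Split $Yv_l=z_l^s+z_l^i+z_l^w$ according to whether the pair $(k,l)$ is strong, intermediate or weak. By (11) and (8),

$$\sum_l\lambda_l\mathbb E|z_l^s|^2\le2\alpha\theta^2\Lambda\sum_kw_k\alpha_k\le\alpha W,\qquad\sum_l\lambda_l\mathbb E|z_l^i|^2=o(n),\qquad\mathbb E|z_l^w|^2\le1.$$

The vector $z_l^w$ is the image of $G_1$ under a matrix that depends only on $G_0$ and has norm $O(\eta')$. Thus $\mathbb E(u^\top z_l^w)^2=O(\eta'^2)$ for every fixed $u$ with $|u|\le1$. In particular,

$$\mathbb E(v_l^\top z_l^w)^2=o(1),\qquad\mathbb E|(z_l^s)^\top z_l^w|\le O(\eta')\sum_{k:\ (k,l)\text{ strong}}w_k|\rho_{kl}|=O(\eta'/\eta)=o(1).$$

By (10), the Jacobian of $z_l^w$ with respect to $(G_0,G_1)$ has norm $O(\eta'\xi)$. Hence $\operatorname{Var}|z_l^w|=o(1)$, and $\mathbb E\big||z_l^w|^2-\mathbb E|z_l^w|^2\big|=o(1)$.

Expand $e_l$ and $e_l'$ in the three parts. The terms containing $z_l^i$ contribute $o(n)$ by Cauchy–Schwarz. The preceding estimates then bound the last term of (12) by $C\alpha W+o(n)$. Finally, (6) gives

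$$(K^{3/2}/4-C)\,\alpha W\le(\varepsilon+o(1))n,$$

which proves the claim. $\square$

### 3.4. A light cluster cannot be nearly quadratic

From now on we consider only hinges with $\beta_l\le B$. An error is *negligible* if it is at most $m^{-20}$. We use three tools.

*Hermite identities* [1,16]. We have $|h_j(\beta)|\le2e^{\beta^2/4}\le2m^{25}$ for $\beta\le B$, and $h_{2i}(0)^2\le i^{-1/2}$ for $i\ge1$. For $0\le z<1$,

$$\mathcal M(z;\beta,\beta'):=\sum_{i\ge0}z^ih_{2i}(\beta)h_{2i}(\beta')=\frac1{\sqrt{1-z}}\exp\Big(-\frac{z(\beta^2+\beta'^2)}{2(1-z)}\Big)\cosh\frac{\sqrt z\,\beta\beta'}{1-z}.\tag{13}$$

For $\beta'=0$ this holds for all $|z|<1$, and we denote the sum by $\mathcal M_z(\beta)$. The function $L_i(\beta)=h_{2i}(0)h_{2i}(\beta)$ is the Laguerre polynomial $L_i^{(-1/2)}(\beta^2/2)$. With $L_{-1}=0$, it satisfies

$$\tfrac12\beta^2L_i=-(i+1)L_{i+1}+(2i+\tfrac12)L_i-(i-\tfrac12)L_{i-1}.\tag{14}$$

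*A rank inequality*, as in Welch's bound [19]. Let $\mathcal R$ be a nonempty set of hinges. Let $\pi_e(l)\in[0,1]$ be the squared length of the projection of $v_l^{\otimes e}$ onto the span of $\{v_{l'}^{\otimes e}:l'\in\mathcal R\}$. Then $\pi_e=1$ on $\mathcal R$. The projection has Frobenius norm at most $\sqrt{|\mathcal R|}$, so for all real $x_l$,

$$\Big|\sum_lx_l\pi_e(l)\Big|\le\sqrt{|\mathcal R|}\;\Big\|\sum_lx_lv_l^{\otimes2e}\Big\|.\tag{15}$$

*A test function without low degrees.* Let $A$ be a positive integer, $0<At\le1/2$, and $-1<z<1-At$. Let $\ell_1,\dots,\ell_A$ be the Lagrange weights for evaluation at $z$ from the nodes $z_a=1-at$. They satisfy $|\ell_a|\le((1-z)/t)^A$. Put

$$\chi(i)=z^i-\sum_a\ell_az_a^i,\qquad\Theta(\beta)=\sum_{i\ge0}\chi(i)L_i(\beta).$$

Then $\chi(i)=0$ for $0\le i<A$. If $z>0$, the interpolation remainder formula gives $|\chi(i)|\le((1-z)i)^A$. By (13),

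$$|\Theta(\beta)-\mathcal M_z(\beta)|\le A\Big(\frac{1-z}t\Big)^At^{-1/2}\exp\Big(-\frac{\beta^2}{4At}\Big).\tag{16}$$

Now set

$$P=2\lceil50/\delta\rceil+2,\qquad\mathcal J=\{4P^e:0\le e\le\lceil2/\delta\rceil\},\qquad\gamma_0=\frac\delta{10P\max\mathcal J}.$$

A hinge is *low* if $\beta_l\le m^{-\gamma_0}$. Let $W_0$ be the total weight of the low hinges. We first dispose of two degenerate situations.

**Lemma 4.** *If $q<m^{-1-2\delta}$ or $W_0\le m^{-3\delta}n$, then some regular hinge has $V_k\gtrsim\Lambda m^{-2}$.*

**Proof.** The regular hinges with $w_l\ge1/(4m)$ weigh at least $n/2$. Hence there are $w_*\ge1/(4m)$ and a set $\mathcal C$ of regular hinges with weights in $[w_*,2w_*]$ such that $w_*|\mathcal C|\ge cn/\log m$.

For $k\in\mathcal C$ and even $J\ge2$, put $n_k(J)=\sum_{l\in\mathcal C}\rho_{kl}^J\in[2^{-J},4m]$. The Gram matrix of the vectors $u_k^{\otimes J}/\sqrt{n_k(J)}$ has nonnegative entries, and it fixes the positive vector $(\sqrt{n_k(J)})_k$. Its norm is therefore one. Consequently,

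$$\sum_{k\in\mathcal C}\rho_{kl}^{2J}/n_k(J)\le1\qquad\text{for every }l.$$

Multiply this by $1/m+(n/W_0)w_l$ for low $l$, and by $1/m$ for the other $l$. These multipliers sum to at most $2n$. Sum over $l$ and over $J\in\mathcal J$, and average over $k$. We find $k\in\mathcal C$ such that, for each $J\in\mathcal J$ and $a=w_*n_k(J)$,

$$\sum_l\rho_{kl}^{2J}\le Cma\log m,\qquad\sum_{l\text{ low}}w_l\rho_{kl}^{2J}\le Ca\,\frac{W_0}n\log m.\tag{17}$$

In view of the range of $n_k$, some $J\in\mathcal J$ has $n_k(PJ)\ge m^{-\delta}n_k(J)$. Fix this $J$. Then $a\ge cw_*$ and

$$\sum_{l\in\mathcal C}w_l\rho_{kl}^{PJ}\ge m^{-\delta}a.\tag{18}$$

(a) Suppose $q<m^{-1-2\delta}$, so that $\Lambda\le2$. Take $j=PJ-2$. Contracting with $u_k^{\otimes(j-1)}$ gives

$$\|T_{k,j}\|\ge\Big|\sum_lw_l\rho_{kl}^{PJ}h_j(\beta_l)\Big|.$$

For $\beta_l\le c$ we have $h_j(\beta_l)/h_j(0)\ge1/2$. This includes all of $\mathcal C$, where $\beta_l\le q/w_l\le4mq$. For $\beta_l>c$ we have $w_l|h_j(\beta_l)|\le2\lambda_l\le Cq$. By (17) and (18),

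$$\|T_{k,j}\|\ge cm^{-\delta}a-Cm^{-2\delta}a\log m\gtrsim1/m.$$

Since $j\le C$, the assertion follows.

(b) Suppose $W_0\le m^{-3\delta}n$. Use the test function with $A=PJ/2$, $t=m^{-3\gamma_0}$ and $z=-1+B^{-2}$. Then $|\chi(i)|\le m^\delta e^{-ti}$, and $\mathcal M_z(\beta)\ge e^{\beta^2/4}/2$ on $[0,B]$. By (16), $|\Theta(\beta_l)|\le m^\delta$ for low hinges, and $\Theta(\beta_l)\ge e^{\beta_l^2/4}/3$ for all others.

Let $\beta_*$ be the smallest breakpoint in $\mathcal C$. From (17) and (18),

$$Q:=\sum_lw_l\rho_{kl}^{PJ}\Theta(\beta_l)\gtrsim a\,e^{\beta_*^2/4}.$$

To bound $Q$ from above, take $\mathcal R=\{l:\rho_{kl}^{2J}\ge m^{-\delta}\}$. By (17), $|\mathcal R|\lesssim ma$. By the choice of $P$, $\sum_{l\notin\mathcal R}w_l\rho_{kl}^{PJ}\le m^{-50}$. For $i\ge A$, contract $T_{k,2i}$ with $u_k^{\otimes(PJ-3)}$ and apply (15). This gives

$$\Big|\sum_lw_l\rho_{kl}^{PJ}L_i(\beta_l)\Big|\le\sqrt{|\mathcal R|}\,\|T_{k,2i}\|+2m^{-25}.$$

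The terms of $Q$ with $i>m/2$ are negligible, and $\sum_i|\chi(i)|+\sum_ii^2\chi(i)^2\lesssim1$. Cauchy–Schwarz yields $Q^2\lesssim maV_k$. Hence $V_k\gtrsim w_*e^{\beta_*^2/2}/m$.

Finally, $w_*e^{\beta_*^2/2}$ is at least $1/(4m)$, and by (5) it is at least $cq/B$. It is therefore $\gtrsim\Lambda/m$. $\square$

In the remaining situation we move to a hinge whose breakpoint is locally almost the smallest. Either this hinge is too heavy to be cancelled, or the gap below it can be detected.

**Lemma 5.** *If $q\ge m^{-1-2\delta}$, then every low regular hinge $k$ has $V_k\gtrsim q^{5/2}\alpha^{-1/2}$.*

**Proof.** Put $\omega_l=w_l\rho_{kl}^4$ and

$$U_i=\sum_l\omega_lh_{2i}(\beta_l)v_l^{\otimes(2i-2)}.$$

Contraction with $u_k$ shows that $\|U_i\|\le\|T_{k,2i}\|$. Also, $\sum_l\omega_l\le\alpha+\eta^2\le2\alpha$.

Let $\operatorname{dist}(l,l')=\min_\pm|v_l\pm v_{l'}|$. If $\operatorname{dist}(k,l)\le1/10$, then $|\rho_{kl}|\ge2/5$. By (5),

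$$\omega_l\ge\frac q{100\beta_l}\qquad\text{if }\operatorname{dist}(k,l)\le\tfrac1{10}\text{ and }\beta_l\le1.\tag{19}$$

In particular $q\le200\alpha$, and $s=K^{-1}\sqrt{q/\alpha}$ satisfies $m^{-1/3}\le s^2\le1/2$.

Start at $k$. From a hinge with breakpoint $\beta$, move to any hinge within distance $\sqrt\beta$ whose breakpoint is below $\beta/2$. The walk ends at a hinge $o$, and its total length is at most $4m^{-\gamma_0/2}$. Every hinge within distance $\sqrt{\beta_o}$ of $o$ is within $1/10$ of $k$, and has breakpoint at least $\beta_o/2$. Write $c_l=(v_l^\top v_o)^2$.

(a) Suppose $\beta_o\le s$. With $z=1-s^2$, consider

$$Q=\sum_{i\ge1}z^ih_{2i}(\beta_o)\langle U_i,v_o^{\otimes(2i-2)}\rangle=\sum_l\omega_l\frac{\mathcal M(zc_l;\beta_o,\beta_l)-1}{c_l},$$

where the quotient is defined by continuity at $c_l=0$. By (13), the quotient is at least $-2$ if $c_l\ge1/2$, and at least $-2B^2$ otherwise. Moreover, $1/(2s)\le\mathcal M(z;\beta_o,\beta_o)\le2/s$. Applying (19) to $o$, we get

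$$Q\ge\frac q{200s^2}-4\alpha B^2\ge\alpha.$$

The terms with $i>m/2$ are negligible, and

$$\sum_ii^2z^{2i}h_{2i}(\beta_o)^2\le Cs^{-4}\mathcal M(z;\beta_o,\beta_o)\le Cs^{-5}.$$

Cauchy–Schwarz gives $V_k\ge c\alpha^2s^5\gtrsim q^{5/2}\alpha^{-1/2}$.

(b) Suppose $\beta_o>s$. For $\beta_o\le r\le\sqrt{\beta_o}$, let

$$\mathcal N(r)=\{l:\ \operatorname{dist}(o,l)\le r,\ \beta_l\le r\}.$$

By (19), $1\le|\mathcal N(r)|\le200\alpha/q\le m$.

*Choice of scale.* Put $D=\lceil100/\delta\rceil+1$. Consider the exponents $\gamma=\frac12\gamma_0(3D)^{-e}$ for $1\le e\le\lceil1/\delta\rceil$. By the pigeonhole principle, one of them satisfies

$$|\mathcal N(\bar r)|\le m^\delta|\mathcal N(r)|,\qquad\text{where }x=m^\gamma,\quad r=\beta_ox,\quad\bar r=\beta_ox^{3D}\le\sqrt{\beta_o}.\tag{20}$$

Take $\mathcal R=\mathcal N(\bar r)$ in (15). Use the test function with

$$A=\lceil\delta/\gamma\rceil,\qquad t=(\beta_o/x)^2,\qquad z=1-r^2,$$

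and put $J=\lceil(\beta_ox^D)^{-2}\rceil$. Then $m^{-1/2}\le t\le r^2$ and $r^2J\le2x^{2-2D}$. The bounds on $\ell_a$ and $\chi$ give

$$|\chi(i)|\le m^{9\delta}e^{-ti}\quad(i\ge0),\qquad|\chi(i)|\le m^{-100}\quad(0\le i\le J).\tag{21}$$

*Localization.* Let $\mu$ be a probability distribution on the integers, with $\mu(a)$ proportional to $\mu_0(a/J)$. Here $\mu_0\ge0$ is a fixed nonzero smooth function supported in $[1/4,3/4]$. With the convention $\pi_e=1$ for $e<0$, define

$$g_l(i)=\sum_a\mu(a)c_l^a\,\pi_{i-1-a}(l),\qquad\Xi_l=\sum_{i\ge0}\chi(i)g_l(i)L_i(\beta_l),\qquad Q=\sum_l\omega_l\Xi_l.$$

We show that $\Xi_l$ is negligible for $l\notin\mathcal R$. If $\operatorname{dist}(o,l)>\bar r$, then $c_l\le1-\bar r^2/2$. Thus $g_l(i)\le\exp(-x^{4D}/8)$, which suffices.

Otherwise $\beta_l>\bar r$. Let $\nabla$ denote the forward difference. Since $\mu_0$ is smooth and supported away from zero, the sequence $\nabla^e(\mu(a)c_l^a)$ has $\ell_1$ norm at most $C_eJ^{-e}$, uniformly in $c_l\in[0,1]$. The constants $C_e$ depend only on $e$ and $\delta$. It follows that $|\nabla^eg_l|\le C_eJ^{-e}$.

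Since $r^2\le1/J$, the sequence $y_i=\chi(i)g_l(i)$, which is defined for all integers $i$, satisfies

$$|\nabla^ey_i|\le C_em^{9\delta}J^{-e}e^{-ti}\qquad(i\ge-e).$$

By (14), multiplying $\sum_{i\ge0}y_iL_i(\beta)$ by $\beta^2/2$ replaces $y$ by the sequence

$$(\mathcal Dy)_i=-i\nabla^2y_{i-1}-\tfrac12\nabla y_i.$$

By induction, $\mathcal D^e$ is a linear combination of the operators $i^{e'}\nabla^{e+e'}$, $0\le e'\le e$, with shifts of at most $e$. Using $tJ\le1$ and $\bar r^2tJ^2\ge x$, we obtain

$$|\Xi_l|\le C_em^{26}\beta_l^{-2e}\sum_{i\ge0}\Big(\frac{1+i/J}J\Big)^ee^{-ti}\le C_em^{27}(\bar r^2tJ^2)^{-e}\le C_em^{27}x^{-e}.$$

This is negligible for $e=\lceil50/\gamma\rceil$.

*Lower bound on $Q$.* For $l\in\mathcal R$, the number $g_l(i)=g_l\in[0,1]$ does not depend on $i$, so $\Xi_l=g_l\Theta(\beta_l)$. These hinges have $\beta_l\ge\beta_o/2$. By (16), $\Theta(\beta_l)$ differs negligibly from the positive number $\mathcal M_z(\beta_l)$.

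For $l\in\mathcal N(r)$ we have, in addition, $g_l\ge(1-r^2)^J\ge1/2$, $\mathcal M_z(\beta_l)\ge1/(2r)$ and $\omega_l\ge q/(100r)$. Therefore

$$Q\ge cq\,|\mathcal N(r)|/r^2.$$

*Upper bound on $Q$.* For $i>J$, contract $U_i$ with $v_o^{\otimes2a}$, apply (15), and average over $a$. This gives

$$\Big|\sum_l\omega_lg_l(i)h_{2i}(\beta_l)\Big|\le\sqrt{|\mathcal R|}\,\|U_i\|.$$

By (21), the terms of $Q$ with $i\le J$ or $i>m/2$ are negligible, and

$$\sum_ii^2\chi(i)^2h_{2i}(0)^2\lesssim t^{-5/2}\lesssim\beta_o^{-5}.$$

Hence $Q^2\lesssim|\mathcal R|\,\beta_o^{-5}V_k$. Combining the two bounds with (20) and $r\lesssim\beta_o$, we conclude that

$$V_k\gtrsim q^2\beta_o\ge q^2s\gtrsim q^{5/2}\alpha^{-1/2}.\qquad\square$$

**Proof of Theorem 2.** We claim that some regular hinge satisfies

$$V_k\gtrsim\Lambda m^{-5/2}\varepsilon^{-1/2}.$$

If Lemma 4 applies, this follows from $\varepsilon\ge1/m$. Otherwise $W_0>m^{-3\delta}n>11n/K$, so there is a low regular hinge. Moreover, $q\ge m^{-1-2\delta}$, which gives $q\gtrsim\Lambda/m$. The claim then follows from Lemma 5.

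Comparison with Lemma 3 gives $\varepsilon^{7/2}\gtrsim m^{-5/2}$. This means that $\kappa\le C_0\delta$ for an absolute constant $C_0$, which contradicts the choice of $\delta$. $\square$

## 4. Probabilistic guarantees

We return to the constraints (2). Suppose that $\operatorname{vec}\tilde A$ has mean $\operatorname{vec}\check A$ and a positive definite covariance $\Sigma$, and is otherwise arbitrary. Let $\Sigma_i$ be the covariance of row $i$, and fix $\Omega>0$. It is known [7] that

$$\mathbb P(\tilde a_i^\top x\le b_i)\ge1-\frac1{1+\Omega^2}\tag{22}$$

holds for all such distributions if and only if

$$\check a_i^\top x+\Omega|\Sigma_i^{1/2}x|\le b_i.\tag{23}$$

Accordingly, consider the ratios

$$\frac{\Delta\,|||M^{-\top}x_i|||_p}{\Omega\,|\Sigma_i^{1/2}x|},\qquad1\le i\le m,\quad x\ne0.$$

Call $(M,p,\Delta)$ *safe* if all of them are at least one. This holds exactly when (2) implies (22) for every right-hand side $b$. The *conservatism* of a safe triple is the largest of the ratios.

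**Theorem 3.** *Let $\Sigma$ be positive definite and $\Omega>0$.*

*(a) The infimum of the conservatism over all safe triples is $1+\varepsilon(m,n)$.*

*(b) For all sufficiently large $m$ and every $n$, there is a safe triple for which (2) accepts every point that satisfies the constraints (23) with $\Omega$ replaced by $\big(1+C(\log^2m/m)^{5/7}\big)\Omega$. Here $C$ is an absolute constant.*

*(c) For $\kappa,m,n$ as in Theorem 2, every safe triple has conservatism at least $1+m^{-5/7-\kappa}$.*

**Proof.** (a) Define the $N\times n$ matrices $F_i$ by

$$(\Delta/\Omega)M^{-\top}=\big[F_1\Sigma_1^{1/2},\dots,F_m\Sigma_m^{1/2}\big].$$

The triple is safe with conservatism at most $1+\varepsilon$ if and only if each $F_i$ satisfies (3). The infimum is thus at least $1+\varepsilon(m,n)$.

Conversely, let $F$ and $p$ satisfy (3), and take $F_i=(1+t)F$ with $t>0$. An arbitrarily small perturbation makes the block matrix invertible. For a small enough perturbation the triple is safe, with conservatism at most $(1+2t)(1+\varepsilon)$. Now let $t\to0$.

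(b) This follows from (a) and Theorem 1.

(c) This follows from (a) and Theorem 2. $\square$

The formulation in part (b) uses $O(mn)$ auxiliary variables per row, as does that of [4] for a dense covariance matrix. Part (c) shows that no choice of $M$, $p$ and $\Delta$ improves its exponent uniformly in $n$.
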